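# The One-Epoch Barrier: The Optimal Trade-off between Convergence and Stability for Adam and All Other Nonconvex Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam, SGD and their variants reach gradient norm $O(T^{-1/4})$ on smooth nonconvex losses after $T$ iterations. Their $O(1/N)$ generalization bounds, for $N$ training examples, come from uniform stability and use stepsizes too small to give this rate. We determine how stable a convergent optimizer can be. For nonnegative Lipschitz smooth losses, the best dimension-free uniform stability of an algorithm that finds $\varepsilon$-stationary points is $\tilde\Theta(\varepsilon^{-4}/N)$, whenever this quantity is at most one. If the losses of different examples differ by at most a constant, it is $\tilde\Theta(\varepsilon^{-3}/N)$. A variance-reduced Adam attains both rates. The lower bounds hold for every randomized algorithm, even with complete access to the losses and unlimited computation. Hence every optimizer with the $T^{-1/4}$ rate has worst-case stability $\tilde\Omega(\min\{1,T/N\})$, which is constant after polylogarithmically many epochs. The proof constructs a smooth loss on which finding a stationary point forces the output to record training examples.

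## 1. Introduction

Adam (Kingma & Ba, 2015) and SGD are the standard tools for training deep models. On smooth nonconvex problems, both reach expected gradient norm $O(T^{-1/4})$ with suitable parameters (Ghadimi & Lan, 2013; Guo et al., 2021). Their test performance can differ (Wilson et al., 2017), which has motivated a search for optimizers that provably converge quickly and generalize well.

The main tool in this search is uniform stability (Bousquet & Elisseeff, 2002). Hardt et al. (2016) bounded the stability of nonconvex SGD with stepsizes of order $1/t$, and Zhang et al. (2021) studied the tightness of such bounds. Nguyen et al. (2022) treated adaptive methods. Recently, Huang et al. (2026) proposed HomeAdam(W). They state an $O(1/N)$ stability bound with stepsize at most of order $1/T$, and a $T^{-1/4}$ convergence rate with stepsize $T^{-1/2}$. This leaves open whether one run of any optimizer can have both guarantees.

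Lei (2023) showed that a method which samples $T$ examples has stability $O(T/N)$ times a bound on the loss, because it probably never reads the replaced example. He asked how to improve the analysis of nonconvex SGD for $T>N$. We show that, after variance reduction, this sampling argument is optimal among all algorithms.

**Table 1.** Dimension-free stability for smooth nonconvex optimization. In the last two rows, $B\in[1,\infty]$ bounds the difference between two losses and $B_\varepsilon=\min\{B,1/\varepsilon\}$.

| Algorithm | Reference | Gradient norm | Uniform stability |
|---|---|---|---|
| SGD, stepsize $\propto1/t$, losses in $[0,1]$ | Hardt et al. (2016) | logarithmic decay in $T$ | $O(T^q/N)$, $q<1$ |
| HomeAdam(W), stepsize $O(1/T)$ | Huang et al. (2026) | no guarantee at this stepsize | $O(1/N)$ |
| SGD, output loss at most $B$ | Lei (2023) | $\varepsilon$ | $O(B\varepsilon^{-4}/N)$ |
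| Adam-vr | Theorems 4.4, 5.1 | $\varepsilon$ | $O(B_\varepsilon\varepsilon^{-3}/N)$ |
| **Every algorithm** | Theorem 4.6 | $\varepsilon$ | $\tilde\Omega(\min\{1,B_\varepsilon\varepsilon^{-3}/N\})$ |

The closest earlier lower bound is due to Chen et al. (2018). For convex losses, they showed that stability plus optimization error is at least the minimax excess risk. Stationarity does not control optimization error on nonconvex losses, so that argument does not apply here. Chakraborty et al. (2026) studied related trade-offs in statistical estimation, and Attias et al. (2024) proved that accurate convex learning can require memorization. The nonconvex lower bounds of Arjevani et al. (2023) count oracle calls, so they do not restrict an algorithm that sees the whole empirical loss.

Our contributions are as follows.

1. We determine the optimal trade-off between stationarity and uniform stability up to logarithmic factors. The case $B=\infty$ is the setting of Huang et al. (2026). The lower bound is our main result.
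2. We show that the instability occurs on i.i.d. data. Every convergent algorithm has a train–test gap of the same order for some smooth Lipschitz evaluation function.
3. We give a matching Adam-type algorithm, assembled from known ingredients.
4. We also prove a simpler bound for the training loss itself. Its generalization error is $\Omega(\min\{1,\varepsilon^{-2}/N\})$ in the worst case for every convergent algorithm.

### Notations

We write $[N]=\{1,\dots,N\}$ and use $\|\cdot\|$ for Euclidean and operator norms. For a vector $w$, let $w^+=\max(w,0)$ and $w^-=\max(-w,0)$ coordinatewise. The *mass* of $w$ on a set of coordinates is the sum of their squares. The letters $c,C$ denote positive absolute constants that may change between occurrences. A tilde hides powers of logarithms.

## 2. Preliminaries

### 2.1 Problem Setup

Let $f(\theta;z)$ be a loss, with $\theta\in\mathbb R^p$ and $z\in\mathcal Z$. For a distribution $\mathcal D$ and a dataset $S=(z_1,\dots,z_N)$, put
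$$F(\theta)=\mathbb E_{z\sim\mathcal D}f(\theta;z),\qquad F_S(\theta)=\frac1N\sum_{i=1}^Nf(\theta;z_i).$$
An algorithm is any randomized map $A:\mathcal Z^N\to\mathbb R^p$. It may depend on $f$ in any way.

**Definition 2.1.** $A$ is an *$\varepsilon$-solver* if $\Pr_A(\|\nabla F_S(A(S))\|\le\varepsilon)\ge1/2$ for every $S$.

By Markov's inequality, expected gradient norm $\varepsilon/2$ is sufficient.

### 2.2 Generalization Gap

For a function $\ell(\theta;z)$, define
$$\operatorname{gap}(\ell)=\mathbb E_{S\sim\mathcal D^N,A}\Big[\mathbb E_{z\sim\mathcal D}\,\ell(A(S);z)-\frac1N\sum_{i=1}^N\ell(A(S);z_i)\Big].$$
The usual generalization error is $|\operatorname{gap}(f)|$.

### 2.3 Algorithmic Stability

**Definition 2.2.** $A$ is *$\gamma$-uniformly stable* for $\ell$ if, for all $z$ and all $S,S'$ differing in one example, the following expectations are finite and
$$|\mathbb E_A\ell(A(S);z)-\mathbb E_A\ell(A(S');z)|\le\gamma.$$
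When no function is named, we mean $\ell=f$.

**Lemma 2.3** (Bousquet & Elisseeff, 2002; Hardt et al., 2016). If $A$ is $\gamma$-uniformly stable for $\ell$, then $|\operatorname{gap}(\ell)|\le\gamma$.

## 3. The Adam-vr Algorithm

Fix a stepsize function $\psi:[0,1]\to[1/\omega,\omega]$, where $\omega\ge1$ is a constant. For a fixed $v_*\in(0,1]$, Adam's rule $\psi(v)=1/(\sqrt v+v_*)$ is allowed. So is the element-wise HomeAdam rule, with $\psi(v)=1/v$ for $v\ge v_*$ and $\psi(v)=1$ otherwise.

We use the momentum correction of Cutkosky & Orabona (2019), which Huang et al. (2021) and Li et al. (2023) combined with adaptive stepsizes. All indices are drawn independently and uniformly from $[N]$.

**Algorithm 1 (Adam-vr).** Input: $S$, $\varepsilon\in(0,1)$, $\beta_2\in(0,1)$, $M\ge1$ and $B\in[1,\infty]$.

1. Set $\eta=\varepsilon/(4\omega^3)$, $T=\lceil\varepsilon^{-3}\rceil$, $\theta_0=v_0=0$ and $H_0=I$. Let $m_0$ be the average of $\lceil1/\varepsilon\rceil$ sampled gradients at $\theta_0$.
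2. For $t=1,\dots,T$, draw $i_t$ and set
$$\begin{aligned}
\theta_t&=\theta_{t-1}-\eta H_{t-1}m_{t-1},\qquad g_t=\nabla f(\theta_t;z_{i_t}),\\
m_t&=g_t+(1-\varepsilon^2)\big(m_{t-1}-\nabla f(\theta_{t-1};z_{i_t})\big),\\
v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad H_t=\operatorname{diag}\psi\big(v_t/(1-\beta_2^t)\big).
\end{aligned}$$
3. Choose $\hat\theta$ uniformly from $\theta_0,\dots,\theta_{T-1}$.
4. Output $\hat\theta$ if $\|\hat\theta\|\le M/\varepsilon$ and $f(\hat\theta;z_{i_1})\le M+B$. Otherwise output $0$.

## 4. Generalization Analysis

We normalize the problem constants to one. The proofs for this section are in Appendices A–C.

**Assumption 4.1.** For every $z$, both $f(\cdot;z)$ and $\nabla f(\cdot;z)$ are $1$-Lipschitz.

**Assumption 4.2.** For every $z$, $f(\cdot;z)\ge0$ and $f(0;z)\le1$.

**Assumption 4.3.** For some $B\in[1,\infty]$, $|f(\theta;z)-f(\theta;z')|\le B$ for all $\theta,z,z'$.

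Assumption 4.1 implies that the gradient variance is at most one. Assumption 4.3 is no restriction when $B=\infty$. The case $B=1$ includes a loss in $[0,1]$ plus a common regularizer. Recall that $B_\varepsilon=\min\{B,1/\varepsilon\}$.

### 4.1 Stability of Adam-vr

**Theorem 4.4.** Under Assumptions 4.1–4.3, Algorithm 1 is $12MB_\varepsilon/(\varepsilon^3N)$-uniformly stable.

### 4.2 Stability of Arbitrary Algorithms

**Theorem 4.5.** Let $0<\alpha\le c$, $N\ge\alpha^{-3}$ and $1\le R\le1/\alpha$. There is a loss $f$ on a finite sample space, satisfying Assumptions 4.1–4.3 with $B=R$, with the following property. For every $(\alpha/\log^CN)$-solver, there are a distribution $\mathcal D$ and a function $\ell$ such that
$$|\operatorname{gap}(\ell)|\ge c\min\Big\{1,\frac R{\alpha^3N}\Big\}.$$
Each $\ell(\cdot;z)$ takes values in $[0,R]$, is $1$-Lipschitz and $1$-smooth, and equals $f(\cdot;z')-f(\cdot;z'')$ for some $z',z''$.

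Let $\gamma^*(N,\varepsilon,B)$ be the supremum, over all dimensions and all losses satisfying Assumptions 4.1–4.3, of the infimum of the stability parameters of $\varepsilon$-solvers.

**Theorem 4.6 (optimal trade-off).** For all $N\ge C$, $0<\varepsilon\le c$ and $B\in[1,\infty]$,
$$c\min\Big\{1,\frac{B_\varepsilon}{\varepsilon^3N\log^C(1/\varepsilon)}\Big\}\ \le\ \gamma^*(N,\varepsilon,B)\ \le\ \frac{CB_\varepsilon}{\varepsilon^3N}.$$

**Remark 4.7.** Take $B=\infty$ and suppose an optimizer guarantees $\mathbb E\|\nabla F_S\|=O(T^{-1/4})$ with dimension-free constants. Then its worst-case stability is $\tilde\Omega(\min\{1,T/N\})$. No choice of momentum, preconditioning, switching rule, weight decay, noise or averaging avoids this bound. It also holds for uniform argument stability, since the losses are $1$-Lipschitz. For these two notions and this loss class, the analysis of nonconvex SGD therefore cannot be extended beyond polylogarithmically many epochs while keeping the $T^{-1/4}$ rate.

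**Remark 4.8.** The lower bound also holds for algorithms that guarantee $\Pr(\|\nabla F(A(S))\|\le\varepsilon)\ge1/2$ for every $\mathcal D$. Run such an algorithm on $N$ draws with replacement from $S$. This gives an $\varepsilon$-solver with the same stability, since each example is drawn once in expectation. One pass of a variance-reduced method reaches population stationarity with $O(\varepsilon^{-3})$ examples. Requiring small stability as well raises the exponent from $3$ to $4$ when $B=\infty$.

**Remark 4.9.** The proof has two main parts. First, we build a discrete search problem with about $1/\alpha$ stages. Solving one stage makes about $\alpha^{-2}$ examples identifiable, and those examples carry no information about the later stages on the chosen path. Second, we embed the search problem in a smooth loss, with different discrete answers on orthogonal coordinates. A very weak correlation with an example then becomes visible to a smooth Lipschitz function.

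The first part draws on fingerprinting (Bun et al., 2014), its Beta-prior form (Steinke & Ullman, 2017), and the repeated removal of identified examples (Hardt & Ullman, 2014; Steinke & Ullman, 2015). Livni (2022) applied such methods to gradient oracles. Our solver can inspect every branch in advance, so removal cannot depend on secret information; Elder (2016) raised a related issue. For earlier embeddings of discrete search in smooth optimization, see Fearnley et al. (2021).

### 4.3 Generalization Error of the Training Loss

**Theorem 4.10.** For all $N\ge1$ and $0<\varepsilon\le c$, there is a loss satisfying Assumptions 4.1–4.3 with $B=1$ for which the following holds. If $\mathbb E_A\|\nabla F_S(A(S))\|\le\varepsilon$ for every $S$, then for some $\mathcal D$,
$$\operatorname{gap}(f)\ge c\min\{1,\varepsilon^{-2}/N\}.$$

**Remark 4.11.** At the rate $T^{-1/4}$, this bound is $\Omega(\min\{1,\sqrt T/N\})$. Thus no method of analysis can combine that rate with an $O(1/N)$ generalization error uniformly in $T$ and the dimension.

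## 5. Convergence Analysis

**Theorem 5.1.** Under Assumptions 4.1–4.3, there is a constant $C_\omega$, depending only on $\omega$, such that Algorithm 1 with $M=C_\omega$ is a $C_\omega\varepsilon$-solver.

The proof is in Appendix D.

**Remark 5.2.** Running Algorithm 1 with accuracy parameter $\varepsilon/C_\omega$ proves the upper bound in Theorem 4.6. It uses $O(\varepsilon^{-3})$ gradient evaluations. Whenever the bound is at most one, unlimited computation improves on its worst-case stability by at most logarithmic factors.

## 6. Conclusion

We determined the optimal uniform stability of smooth nonconvex optimization up to logarithmic factors, and showed that an Adam-type method attains it. The lower bound is a worst-case statement, and our construction has dimension exponential in a polynomial of $N$. Better guarantees must use the dimension or further structure of the problem.

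For the generalization error of the training loss itself, our bounds do not match. With $B=1$, the lower bound has order $\varepsilon^{-2}/N$ and the upper bound has order $\varepsilon^{-3}/N$. We leave this question open.

## A. Generalization Analysis of Adam-vr

*Proof of Theorem 4.4.* Use the same randomness on neighboring datasets. At most $4\varepsilon^{-3}$ indices are drawn, so the outputs differ with probability at most $4/(\varepsilon^3N)$. By Step 4, every loss at either output lies between $0$ and $\min\{M+2B,\,1+M/\varepsilon\}\le3MB_\varepsilon$. Multiplying the two bounds proves the claim. ∎

## B. Generalization Analysis of Arbitrary Algorithms

Fix $\alpha,N,R$ as in Theorem 4.5, and put
$$c_0=e^{-16},\quad n_0=\alpha^{-2},\quad k=\lfloor c_1/\alpha\rfloor,\quad\Delta=N^{-2},\quad W=3(k+1)\Delta.$$
Let $d=2^D$ be the least power of two with $d\ge N^6$. The absolute constant $c_1$ is chosen small enough for (E2) and Lemma B.5 below. We then take $\alpha$ sufficiently small, so that $k,N,D$ are large. In particular, $NW\le1$, $n_0\le\alpha N$ and $\Delta\le c_0\alpha$.

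### B.1 A Discrete Search Problem

**Prior.** Let $\mu\in[-1,1]^d$ have independent coordinates with density proportional to $(1-t^2)^{n_0/2-1}$. Integrating over $[-\alpha,\alpha]$ shows that the normalizing constant is at least $\alpha$. The density is therefore at most $\alpha^{-1}e^{-t^2/(4\alpha^2)}$. It follows that $\mathbb Ee^{-|\mu_j|/(10c_0\alpha)}\le20c_0$ and $\mathbb Ee^{\mu_j^2/(8\alpha^2)}\le6$. By Chernoff's bound, the set
$$\mathcal K_0=\{\mu:\|\mu\|_1\ge10c_0\alpha d,\ \|\mu\|\le11\alpha\sqrt d\}$$
has probability at least $1-e^{-10d}$.

Let $\mathcal K$ be the set of points within distance $2c_0\alpha\sqrt d$ of $\mathcal K_0$. Our *prior* is the above law conditioned on $\mathcal K$. It still gives $\mathcal K_0$ probability at least $1-e^{-10d}$, and it always satisfies
$$\|\mu\|_1\ge8c_0\alpha d,\qquad\|\mu\|\le12\alpha\sqrt d.\tag{1}$$

**Words.** Let $\mathcal G=\Delta\mathbb Z\cap[c_0\alpha,2]$. A *word* is a sequence $\tau=(s_1,a_1)\cdots(s_t,a_t)$ with $0\le t\le k$, $s_u\in\{\pm1\}^d$ and $a_u\in\mathcal G$. Its prefix of length $u$ is $\tau_u$, and it is *full* if $t=k$. There are at most $e^{dk}$ words. For each non-full word $\sigma$, draw an independent *secret* $\mu_\sigma$ from the prior.

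**Examples.** Given the secrets, draw $q_\sigma\in\{\pm1\}^d$ with mean $\mu_\sigma$, independently across coordinates and non-full words. For $r\le W$, say that the example *follows $\tau$ within $r$* if
$$|\langle s_u,q_{\tau_{u-1}}\rangle/d-a_u|\le r\quad\text{for all }u\le|\tau|.$$
It *follows* $\tau$ if this holds with $r=W$. It *approves* $\tau$ if this holds with $r=3|\tau|\Delta$.

The observed example is the table $z$ with $z_\sigma=q_\sigma$ if it follows $\sigma$, and $z_\sigma=0$ otherwise. For full $\sigma$, put $z_\sigma=0$. By induction on prefixes, following within any $r\le W$ is determined by $z$. Let $\mathcal D$ be the law of $z$ given the secrets, and let $S\sim\mathcal D^N$. Write $V_\sigma\subseteq[N]$ for the indices of the examples that follow $\sigma$.

**Exposure.** A word $\tau$ *exposes* $z$ if, for some $u\le|\tau|$,
$$z_{\tau_{u-1}}\ne0\quad\text{and}\quad|\langle s_u,z_{\tau_{u-1}}-\mu_{\tau_{u-1}}\rangle|>\Delta d.$$
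By Hoeffding's inequality, for any fixed word and fixed secrets,
$$\Pr_{z\sim\mathcal D}(\tau\text{ exposes }z)\le2ke^{-N^2/2}.\tag{2}$$
Call $\tau$ *$r$-accurate* if $|\langle s_u,\mu_{\tau_{u-1}}\rangle/d-a_u|\le r$ for all $u$. If $\tau$ does not expose $z$, the triangle inequality and induction on prefixes give two facts.

- **(F1)** If $z$ follows $\tau$ within $r\le W$, then $\tau$ is $(r+\Delta)$-accurate.
- **(F2)** If $\tau$ is $r$-accurate and $r+\Delta\le W$, then $z$ follows $\tau$ within $r+\Delta$.

**Lemma B.1.** With probability at least $0.99$ over the secrets and the sample, the following event $\mathcal E$ holds.

- **(E1)** Every full word has at least $k/2$ proper prefixes $\sigma$ with $\mu_\sigma\in\mathcal K_0$.
- **(E2)** For every non-full $\sigma$ and every $V\subseteq[N]$, we have $\|\sum_{i\in V}(q_{i,\sigma}-\mu_\sigma)\|\le c_0\alpha N\sqrt d/4$.
- **(E3)** For every full word and all disjoint $L_1,\dots,L_k\subseteq[N]$ of total size $n$,
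$$\sum_{u=1}^k\sum_{i\in L_u}\langle s_u,q_{i,\tau_{u-1}}-\mu_{\tau_{u-1}}\rangle/d\le3\sqrt{kn}.$$

*Proof.* By a union bound, (E1) fails with probability at most $e^{dk}2^ke^{-5dk}$.

For (E2), Hoeffding's inequality shows that the inner product of the sum with a fixed unit vector exceeds $4\sqrt{Nkd}$ with probability at most $e^{-8dk}$. Take a union bound over words, subsets, and a $1/2$-net of the sphere of size at most $5^d$. Except with probability $e^{dk}2^N5^de^{-8dk}$, all the norms are at most $8\sqrt{Nkd}\le8\sqrt{c_1}\,\alpha N\sqrt d$. We choose $c_1$ with $8\sqrt{c_1}\le c_0/4$.

Given the secrets, the sum in (E3) has $nd$ independent centered terms, each with range $2/d$. So (E3) fails with probability at most $e^{dk}(k+1)^Ne^{-9dk/2}$. The three failure probabilities sum to less than $0.01$. ∎

Let $\bar z_\sigma=N^{-1}\sum_iz_{i,\sigma}$. On $\mathcal E$, for every non-full $\sigma$,
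$$\Big\|\bar z_\sigma-\frac{|V_\sigma|}N\mu_\sigma\Big\|\le\frac{c_0}4\alpha\sqrt d,\qquad\|\bar z_\sigma\|\le13\alpha\sqrt d.\tag{3}$$

The next lemma shows that finishing the search exposes many examples.

**Lemma B.2.** There is a set of *atypical* words, depending on $S$ and the secrets, such that:

1. For every word $\tau$, $\Pr(\tau\text{ is atypical}\mid S)\le4ke^{-N^2/2}$.
2. On $\mathcal E$, every full word that is not atypical and is followed by at least $N/2$ training examples exposes at least $c\alpha^{-3}$ training examples.

*Proof.* A table $q$ produces the observation $z$ exactly when it agrees with every nonzero entry of $z$. Hence the likelihood of $S$ factors over words. By Beta–Bernoulli conjugacy, the posterior of $\mu_\sigma$ is a product law on $[-1,1]^d$ conditioned on $\mathcal K$. Before conditioning, this product law has mean
$$\hat\mu_\sigma=\frac{\sum_{i\in V_\sigma}q_{i,\sigma}}{|V_\sigma|+n_0}$$
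and coordinate variances at most $1/(|V_\sigma|+n_0)$.

Call $\sigma$ *regular* if $|V_\sigma|\ge N/2$ and $\operatorname{dist}(\hat\mu_\sigma,\mathcal K_0)\le c_0\alpha\sqrt d$. This depends only on $S$. For regular $\sigma$, Chebyshev's inequality shows that the product law gives $\mathcal K$ probability at least $1-2/(Nc_0^2\alpha^2)\ge1/2$.

Call $\tau$ atypical if, for some $u$, the prefix $\sigma=\tau_{u-1}$ is regular and $|\langle s_u,\mu_\sigma-\hat\mu_\sigma\rangle|>\Delta d$. Hoeffding's inequality for the product law, with a factor $2$ for conditioning, proves part 1.

Now let $\tau$ be as in part 2. If it exposes all its followers, we are done. Otherwise it is $2W$-accurate by (F1). Consider any $u$ for which $\sigma=\tau_{u-1}$ has $\mu_\sigma\in\mathcal K_0$. This prefix is regular, since $V_\sigma\supseteq V_\tau$ and (E2) gives
$$\|\hat\mu_\sigma-\mu_\sigma\|\le(c_0/2+22n_0/N)\alpha\sqrt d\le c_0\alpha\sqrt d.$$
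Using $a_u\ge c_0\alpha$, we obtain
$$\sum_{i\in V_\sigma}\frac{\langle s_u,q_{i,\sigma}-\mu_\sigma\rangle}d
=n_0\frac{\langle s_u,\mu_\sigma\rangle}d+(|V_\sigma|+n_0)\frac{\langle s_u,\hat\mu_\sigma-\mu_\sigma\rangle}d
\ge\frac{c_0}\alpha-4.$$

Let $L_u$ consist of the indices in $V_{\tau_{u-1}}\setminus V_{\tau_u}$ that $\tau$ exposes. Every other index in the sum is unexposed or follows $\tau_u$, so it contributes at most $3W$. Thus $L_u$ contributes at least $c_0/\alpha-7\ge c_0/(2\alpha)$.

By (E1), this applies to at least $k/2$ values of $u$. Put $L_u=\emptyset$ for the others. These sets are disjoint, so by (E3) their total size $n$ satisfies $3\sqrt{kn}\ge kc_0/(4\alpha)$. Hence $n\ge c_0^2k/(144\alpha^2)\ge c\alpha^{-3}$. ∎

**Histories.** A *move* is a pair $(s,a)$ with $s\in\{\pm1\}^d$ and $a\in\mathcal G\cup\{\bot\}$. If $a\in\mathcal G$, the move appends $(s,a)$ to the current word, unless that word is full. If $a=\bot$, it deletes the last letter, if there is one.

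Let $\mathcal H$ be the set of sequences of at most $8k$ moves, which we call *histories*. The word produced by $h$ from the empty word is $\tau(h)$. The history obtained by adding a move is $h(s,a)$. With $\tau=\tau(h)$, define
$$U_z(h)=2-\frac{|h|}{4k}+\frac1k\sum_{u=1}^{|\tau|}\big(2\cdot\mathbf 1\{z\text{ approves }\tau_u\}-1\big),$$
$$\Lambda_z(h)=\mathbf 1\{\tau\text{ is full and }z\text{ follows }\tau\}.$$
Then $U_z\in[-1,3]$, $U_z(\emptyset)=2$, and $U_z(h)\le1$ when $|h|=8k$. Replacing a subscript $z$ by $S$ denotes the empirical average.

Let $a_z(h,s)$ be the largest point of $\mathcal G$ not exceeding $\langle s,z_\tau\rangle/d$, or $\min\mathcal G$ if there is none. At $(h,s)$, the example $z$ *proposes* the two moves $(s,a_z(h,s))$ and $(s,\bot)$. The pair $(h,s)$ is *good* if
$$\langle s,\bar z_\tau\rangle\ge\|\bar z_\tau\|_1-c_0\alpha d.$$
The pair *exposes* $z$ if the word obtained from $\tau$ by a move $(s,a)$ with $a\in\mathcal G$ exposes $z$. This does not depend on $a$.

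**Lemma B.3.** On $\mathcal E$, every good pair $(h,s)$ with $|h|<8k$ satisfies at least one of the following.

- (i) It exposes at least $N/4$ training examples.
- (ii) $\Lambda_S(h)\ge3/4$.
- (iii) At least $N/4$ training examples propose the same move $(s,a)$, and $U_S(h(s,a))\ge U_S(h)+1/(4k)$.

*Proof.* Suppose (i) fails, and call the examples not exposed by the pair *clean*. There are more than $3N/4$ of them. Let $\tau=\tau(h)$ and $t=|\tau|$.

If no clean example approves $\tau$, then $t\ge1$ and the last summand in $U_S(h)$ contributes at most $-1/(2k)$. The move $(s,\bot)$ gives (iii).

Otherwise $\tau$ is $(3t+1)\Delta$-accurate by (F1), and every clean example follows it by (F2). If $\tau$ is full, this is (ii).

If $\tau$ is not full, then $|V_\tau|\ge3N/4$, so (1) and (3) give $\|\bar z_\tau\|_1\ge(23/4)c_0\alpha d$. Goodness and (3) then give $\langle s,\mu_\tau\rangle/d\ge4c_0\alpha$. The scores $\langle s,z_\tau\rangle/d$ of all clean examples lie within $\Delta$ of this number. They therefore propose at most three grid points, and some $a$ is proposed by at least $N/4$ of them.

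The word $\tau(s,a)$ is $\max\{3t+1,2\}\Delta$-accurate. By (F2), all clean examples approve it. Its new summand contributes at least $1/(2k)$, which gives (iii). ∎

### B.2 A Smooth Rounding Construction

We next build a smooth function that forces a vector to be rounded to sign patterns, each stored on its own coordinate. Patterns for two halves of a block are joined by a tensor product, so only logarithmically many levels are needed.

**Lemma B.4.** There are a Euclidean space $\mathbb X$, a linear map $O:\mathbb X\to\mathbb R^{\{\pm1\}^d}$ with $\|O\|\le1$, a number $\zeta=(c_2/D)^4$ with $c_2$ an absolute constant, and functions $G_v:\mathbb X\to\mathbb R$, affine in $v\in\mathbb R^d$, such that:

1. $G_v$ vanishes outside the ball of radius $40$, and $\nabla G_v$ is $C(1+\|v\|)$-Lipschitz.
2. If $\|v\|\le1$ and $\|x-\nabla G_v(x)\|\le\zeta$, then $(Ox)^+$ has mass at least $\zeta$ on the set
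$$\{s:\langle s,v\rangle\ge\|v\|_1-c_0\sqrt d/13\}.$$

*Proof.* **Construction.** Let $b$ range over the dyadic intervals of $[d]$. Write $\pi_b=|b|/d$, and denote the halves of $b$ by $b',b''$. An element of $\mathbb X$ is $x=(u,(w_b)_b)$, with $u\in\mathbb R^d$ and $w_b\in\mathbb R^{\{\pm1\}^b}$. Its norm is given by
$$\|x\|^2=\frac1{D+2}\Big(\frac{\|u\|^2}d+\sum_b\pi_b\|w_b\|^2\Big).$$
Gradients on $\mathbb X$ refer to this inner product. The convex set
$$\mathcal C=\{x:u\in[-1,1]^d,\ w_b\ge0\text{ and }\|w_b\|\le1\text{ for all }b\}$$
lies in the unit ball. Put $Ox=w_{[d]}/\sqrt{D+2}$ and $\beta=c_2/D$, so that $\zeta=\beta^4$.

Fix a coordinate unit vector $o_b\in\mathbb R^{\{\pm1\}^b}$ for each $b$. Let $t_b=(1,1)$ for singletons, and let $t_b=(w_{b'}+o_{b'})\otimes(w_{b''}+o_{b''})$ otherwise. With $u_b$ the restriction of $u$ to $b$, define
$$Q_b(s)=2+\frac{\langle s,u_b\rangle}{|b|},\qquad
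\Psi(x)=\frac1{D+2}\sum_b\pi_b\Big(\frac12\sum_sQ_b(s)w_b(s)^2+\beta\langle w_b,t_b\rangle\Big).$$
On $\mathcal C$ we have $1\le Q_b\le3$. The second derivative of the $b$-th bracket in a direction $(\dot u,\dot w)$ has absolute value at most
$$C\big(\|\dot u_b\|^2/|b|+\|\dot w_b\|^2+\|\dot w_{b'}\|^2+\|\dot w_{b''}\|^2\big).$$
Summing gives $\|\nabla^2\Psi\|\le CD$ on $\mathcal C$. For small $c_2$, the objective in
$$\Gamma(x)=\max_{x'\in\mathcal C}\Big\{\langle x,x'\rangle-\frac12\|x'\|^2+\beta\Psi(x')\Big\}$$
is therefore $1/2$-strongly concave. Hence $\nabla\Gamma(x)$ is the unique maximizer $\hat x\in\mathcal C$, and $\nabla\Gamma$ is $2$-Lipschitz. Also $|\Gamma(0)|\le1$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$, vanishes on $[2,\infty)$ and has $|\chi'|\le2$. Let $\bar v=(\sqrt d\,v,0)\in\mathbb X$, and set
$$G_v(x)=\chi(\|x\|/20)\big(\Gamma(x)+\langle\bar v,x\rangle\big).$$
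This satisfies part 1.

**Optimality conditions.** For $\|v\|\le1$ we have $\|\nabla G_v\|\le11$. A point as in part 2 thus has norm at most $12$, where the cutoff equals one. So $x=\hat x+\bar v+\beta e$ with $\|e\|\le\beta^3$. Optimality of $\hat x$ says that
$$\bar v/\beta+e+\nabla\Psi(\hat x)\ \text{ belongs to the normal cone of }\mathcal C\text{ at }\hat x.\tag{4}$$
From now on, $u$ and $w_b$ denote the components of $\hat x$. The components of $e$ satisfy
$$\|e_u\|^2/d+\sum_b\pi_b\|e_b\|^2\le(D+2)\beta^6\le\beta^4.$$
Call $b$ *sound* if $\|e_b\|^2<\beta^3$. The unsound intervals have total weight $\sum\pi_b\le\beta$. In particular, $[d]$ is sound.

The $b$-component of (4) reads
$$Q_bw_b+\beta(t_b+r_b)+e_b=\nu_bw_b-n_b.\tag{5}$$
Here $r_b\ge0$ comes from the parent interval, and $\|r_b\|,\|t_b\|\le4$. The multipliers satisfy $\nu_b\ge0$, $n_b\ge0$ and $\langle n_b,w_b\rangle=0$. If $\nu_b>0$, then $\|w_b\|=1$. In particular,
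$$Q_b(s)\ge\nu_b\quad\Longrightarrow\quad\beta t_b(s)\le|e_b(s)|.\tag{6}$$

**Induction over intervals.** Let $\tilde w_b=w_b$ for sound $b$, and let $\tilde w_b=o_b$ otherwise. We show inductively that each $\tilde w_b$ is a unit vector, and we track
$$M_b=\sum_s\tilde w_b(s)^2\langle s,u_b\rangle/|b|.$$

For a sound singleton $b=\{j\}$, (6) forces $\nu_b>2+|u_j|$. For any other sound interval, $t_b$ dominates the nonnegative unit vector $\tilde w_{b'}\otimes\tilde w_{b''}$. By (6), this vector has mass less than $\beta$ on $\{Q_b\ge\nu_b\}$. It follows that $\nu_b>1$ and
$$2+(M_{b'}+M_{b''})/2\le\nu_b+2\beta.$$
In both cases $\|w_b\|=1$. Taking the inner product of (5) with $w_b$ gives $2+M_b\ge\nu_b-9\beta$.

Thus every sound interval satisfies $M_b\ge(M_{b'}+M_{b''})/2-11\beta$, with $|u_j|$ replacing the average for singletons. For unsound intervals the same inequality holds with $2$ in place of $11\beta$. Multiplying by $\pi_b$ and summing yields
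$$M_{[d]}\ge\|u\|_1/d-11\beta(D+1)-2\beta\ge\|u\|_1/d-24c_2.$$
By Markov's inequality, $w_{[d]}$ has mass at least $1/2$ on strings satisfying
$$\sum_j(|u_j|-s_ju_j)\le48c_2d.\tag{7}$$

**Comparison with $v$.** Every $u$-coordinate of $\nabla\Psi$ has absolute value at most $(D+1)/2\le D$. By (4), $u_j=\operatorname{sign}v_j$ unless $\sqrt d\,|v_j|\le\beta(D+|e_{u,j}|)$. These exceptional coordinates contribute at most $4c_2\sqrt d$ to $\|v\|_1-\langle s,v\rangle$.

A string satisfying (7) has the wrong sign on at most $24c_2d$ of the other coordinates. By Cauchy–Schwarz, those contribute at most $2\sqrt{24c_2d}$. For small $c_2$, the total is at most $c_0\sqrt d/13$.

Finally, $O\bar v=0$, so $\|Ox-O\hat x\|\le\zeta$. The norm of $(Ox)^+$ on these strings is at least $(2D+4)^{-1/2}-\zeta\ge\sqrt\zeta$. ∎

We need one copy of this construction for each history, scaled by the weight of that history. For a scalar $y$, define
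$$\bar G_v(y,x)=y^2G_v(x/y)\ \text{ if }y>0,\qquad\bar G_v(y,x)=0\ \text{ if }y\le0.$$
For $y>0$, its gradient is $y\,g(x/y)$, where
$$g(w)=\big(2G_v(w)-\langle\nabla G_v(w),w\rangle,\ \nabla G_v(w)\big).$$
The map $g$ is $C(1+\|v\|)$-Lipschitz and is supported in the ball of radius $40$. Hence $\bar G_v$ is continuously differentiable everywhere, with $C(1+\|v\|)$-Lipschitz gradient. Moreover, for an absolute constant $C_1$,
$$\|\nabla\bar G_v(y,x)\|\le C_1y^+\quad\text{whenever }\|v\|\le1.\tag{8}$$

### B.3 The Loss and Its Stationary Points

Put $\kappa=\alpha\zeta^2$, $\lambda=\alpha\zeta^4$ and $J=\lfloor\log_2R\rfloor+1\le D$. The variables form blocks
$$y=y^0\in\mathbb R^{\mathcal H},\qquad x=(x_h)_h\in\mathbb X^{\mathcal H},\qquad y^1,\dots,y^J\in\mathbb R^{\mathcal H}.$$
Let $v_z(h)=z_{\tau(h)}/(13\alpha\sqrt d)$. Then $\alpha\|v_z(h)\|\le1$, and on $\mathcal E$ we have $\|v_S(h)\|\le1$ by (3). Define
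$$\Xi(y;U)=\frac14\|y\|^4+\frac12\|y^-\|^2-\frac12\sum_hU(h)(y_h^+)^2$$
and
$$\begin{aligned}
\Phi_z={}&\Xi(y;U_z)+\alpha\sum_h\Big(\frac12\|x_h\|^2-\bar G_{v_z(h)}(y_h,x_h)\Big)\\
&-\kappa y_\emptyset-\kappa\sum_{|h|<8k}\sum_s(Ox_h)_s\big(y_{h(s,\bot)}+y_{h(s,a_z(h,s))}\big)\\
&+\lambda\sum_{j=1}^J2^j\Big(\Xi(y^j;1+\Lambda_z)-\zeta\langle y^j,y^{j-1}\rangle\Big).
\end{aligned}$$
The first line selects histories and rounds their empirical means. The second line pushes weight along proposed moves. The third line carries finished words to blocks of increasing scale.

The bilinear form in the second line has norm at most $2$, because distinct pairs $(h,s)$ lead to distinct histories. Averaging over $S$ replaces $U_z,v_z,\Lambda_z$ by $U_S,v_S,\Lambda_S$, since $\Phi_z$ is affine in each.

To obtain global bounds, let $K=10(C_1+1)$ and $\Pi(w)=\chi(\|w\|/K)w$. Let $\Phi_z\circ\Pi$ denote the result of applying $\Pi$ to every block. This function is bounded in absolute value by $C$, since $\lambda2^J\le2$. It is $C$-Lipschitz in $y$ and $x$, and $C\lambda2^j$-Lipschitz in $y^j$.

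Fix a smooth nondecreasing function $\rho$ that vanishes on $[0,K/2]$ and has constant slope on $[K,\infty)$. Choose this slope to exceed the preceding constants $C$ by one. Set
$$\tilde\Phi_z=\Phi_z\circ\Pi+\rho(\|y\|)+\rho(\|x\|)+\lambda\sum_{j=1}^J2^j\rho(\|y^j\|).$$
We regard $\tilde\Phi_z$ as a function of
$$\vartheta=(y,x,2y^1,\dots,2^Jy^J).$$
It is $C$-Lipschitz and $C$-smooth in $\vartheta$. For the rounding terms, this follows from $\alpha\|v_z(h)\|\le1$ and the fact that different histories use disjoint variables. The terms with a factor $\lambda$ have total gradient norm at most $C\lambda\sqrt J\le1$, and each couples at most two adjacent blocks.

For a small absolute constant $c_3$, the loss
$$f(\theta;z)=\tfrac12+c_3\tilde\Phi_z(\sqrt\zeta\,\theta)\tag{9}$$
is therefore nonnegative, $1/2$-Lipschitz and $1/2$-smooth. It satisfies $f(0;z)=1/2$, and any two such losses differ by at most $1/2$. Its definition does not involve the secrets. The blocks of $\theta$ are always read from $\vartheta=\sqrt\zeta\,\theta$.

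**Lemma B.5.** On $\mathcal E$, suppose $\|\nabla F_S(\theta)\|\le c_3\alpha\zeta^{13/2}$. Then every block has norm less than $K$, and at least one of the following holds.

- (a) The vector $Ox=((Ox_h)_s)_{h,s}$ has mass at least $\zeta/4$ on pairs that expose at least $N/4$ training examples.
- (b) The vector $y^J$ has mass at least $1/2$ on histories with $\Lambda_S(h)\ge1/2$.

*Proof.* The hypothesis says that $\|\nabla_\vartheta\tilde\Phi_S\|\le\lambda\zeta^2$.

**Step 1: the cutoffs are inactive.** If a block had norm at least $K$, its radial derivative in $\vartheta$ would be at least $\lambda$. So all blocks have norm less than $K$, and $\Pi$ is locally the identity. The radial derivatives of the $\rho$ terms are nonnegative. Taking radial derivatives and using (8), we get, for small $\alpha$ and $\zeta$,
$$\|y\|^3\le4\|y\|+1,\qquad\|y^j\|^3\le2\|y^j\|+1,\qquad\|x\|\le C_1\|y\|+1.$$
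Thus $\|y\|,\|y^j\|\le3$ and $\|x\|<K/2$. The $\rho$ terms vanish locally as well.

**Step 2: most of the mass of $y$ is on histories of nearly equal value.** Let $r_h=x_h-\nabla_x\bar G_{v_S(h)}(y_h,x_h)$. The gradient condition in $x$ gives $\|r\|\le C\kappa/\alpha=C\zeta^2$.

Let $\nu=\|y\|^2$. By (8), the gradient condition in $y$ can be written as
$$(\nu-\tilde U_h)y_h^+-(\nu+1)y_h^-=\kappa I_h+e_h,\qquad|\tilde U_h-U_S(h)|\le C_1\alpha.\tag{10}$$
The error $e$ includes the coupling to $y^1$, so $\|e\|\le\lambda\zeta^2+6\lambda\zeta\le\kappa\zeta^2$. Here $I_\emptyset=1$, and $I_{h(s,a)}$ is $(Ox_h)_s$ times the fraction of examples that propose $(s,a)$ at $(h,s)$. In particular, $\|I\|\le C$.

The left side of (10) is nonpositive when $\tilde U_h\ge\nu$. Therefore
$$\tilde U_h\ge\nu\quad\Longrightarrow\quad I_h\le|e_h|/\kappa.\tag{11}$$
At the empty history, this forces $\nu>2-C_1\alpha$.

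Equation (10) also gives $\|y^-\|\le C\kappa$. It shows that $y^+$ has mass at most $C\zeta^4$ on $\{\tilde U_h<\nu-\alpha\}$. The mass of $y^+$ on $\{\|r_h\|>\zeta y_h\}$ is at most $\|r\|^2/\zeta^2\le C\zeta^2$. Consequently, $y$ has mass at least $1$ on
$$\mathcal H_0=\{h:y_h>0,\ \tilde U_h\ge\nu-\alpha,\ \|r_h\|\le\zeta y_h\}.$$
Every $h\in\mathcal H_0$ has $U_S(h)>1$, and hence $|h|<8k$.

**Step 3: unfinished histories give (a).** Suppose $y$ has mass at least $1/2$ on $\mathcal H_1=\{h\in\mathcal H_0:\Lambda_S(h)<3/4\}$. Apply Lemma B.4 to $x_h/y_h$ and $v_S(h)$ for each $h\in\mathcal H_1$. It follows that $(Ox)^+$ has mass at least $\zeta/2$ on good pairs with $h\in\mathcal H_1$. Each such pair satisfies (i) or (iii) of Lemma B.3.

Choose $c_1\le1/(8C_1+4)$, so that $1/(4k)\ge(2C_1+1)\alpha$. For a pair satisfying (iii), the resulting history $h'=h(s,a)$ then has $\tilde U_{h'}\ge\nu$. By (11), $(Ox_h)_s^+\le4|e_{h'}|/\kappa$. Distinct pairs have distinct $h'$, so the mass of $(Ox)^+$ on these pairs is at most $16\zeta^4\le\zeta/4$. The remaining pairs satisfy (i), which proves (a).

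**Step 4: finished histories give (b).** Otherwise, $y^+$ has mass at least $1/2$ on $\{\Lambda_S\ge3/4\}$. We prove by induction that $(y^j)^+$ has mass at least $1/2$ on
$$\{\Lambda_S\ge3/4-j\sqrt\zeta\}.$$
Since $J\sqrt\zeta\le1/4$, this implies (b).

Let $\nu_j=\|y^j\|^2$ and $y^{J+1}=0$. For $1\le j\le J$, the gradient condition is
$$(\nu_j-1-\Lambda_S)(y^j)^+-(\nu_j+1)(y^j)^-=\zeta(y^{j-1}+2y^{j+1})+e^j,\qquad\|e^j\|\le\zeta^2.\tag{12}$$
The right side has norm at most $10\zeta$. Hence $\|(y^j)^-\|\le10\zeta$ for all $j\ge1$.

On $\{1+\Lambda_S\ge\nu_j\}$, the left side of (12) is nonpositive. There we have $y^{j-1}\le2(y^{j+1})^-+|e^j|/\zeta$ coordinatewise, so $(y^{j-1})^+$ has norm at most $21\zeta$ on this set. The induction hypothesis now forces
$$\nu_j>7/4-(j-1)\sqrt\zeta\ge3/2.$$
By (12), $(y^j)^+$ has mass at most $100\zeta$ on $\{1+\Lambda_S<\nu_j-\sqrt\zeta\}$. Its remaining mass is at least $3/2-100\zeta-100\zeta^2\ge1/2$, and lies in the required set. ∎

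### B.4 Proof of Theorem 4.5

Let $\varphi(w)=1-e^{-\|w\|^2}$. Let $P$ be any coordinate projection on vectors indexed by pairs $(h,s)$, and let $P'$ be any coordinate projection on $\mathbb R^{\mathcal H}$. Define
$$\ell_{P,P'}(\theta)=c_4\Big[\varphi\big(PO\Pi(x)/\sqrt\zeta\big)+R\,\varphi\big(P'\Pi(y^J)\big)\Big].$$
The first two derivatives of $\varphi$ and $\Pi$ are bounded by absolute constants. Both $x/\sqrt\zeta$ and $2^Jy^J/\sqrt\zeta$ are subvectors of $\theta$, and $R\le2^J$. For a small absolute $c_4$, the function $\ell_{P,P'}$ is therefore $1/2$-Lipschitz and $1/2$-smooth. It takes values in $[0,R/2]$ and vanishes at $0$.

Let $\mathcal Z$ consist of all possible observed tables and all pairs $(P,P')$. Fix one table $z_0$, and extend (9) by
$$f(\theta;(P,P'))=f(\theta;z_0)+\ell_{P,P'}(\theta).$$
This finite family satisfies Assumptions 4.1–4.3 with $B=R$, and does not depend on the secrets.

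Given the secrets and a table $z$, let $P_z$ project onto the pairs that expose $z$. Let $P_z'$ project onto the histories whose words expose $z$. Put $\ell(\theta;z)=\ell_{P_z,P_z'}(\theta)$, and put $\ell=0$ on the rest of $\mathcal Z$. Since $\varphi(w)\le\|w\|^2$ and $\|\Pi(w)\|\le2K$, inequality (2) gives, for every $\theta$,
$$\mathbb E_{z\sim\mathcal D}\,\ell(\theta;z)\le C(\zeta^{-1}+R)ke^{-N^2/2}\le e^{-N}.\tag{13}$$

For the training average we use a simple observation. Suppose $w$ has mass at least $1/4$ on coordinates that each expose at least $n$ training examples. Then
$$\sum_{i=1}^N\varphi(P_{z_i}w)\ge n/8,\tag{14}$$
and likewise for $P'_{z_i}$. To see this, restrict $w$ to those coordinates and scale it down to norm $1/2$. This only decreases the sum. Then use $\varphi(w)\ge\|w\|^2/2$ for $\|w\|\le1$.

Choose the exponent $C$ in the theorem so that $\alpha/\log^CN\le c_3\alpha\zeta^{13/2}$. This is possible because $D=O(\log N)$. Let $A$ be a solver of this accuracy, and let $\theta=A(S)$.

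Given $S$, the output is independent of the secrets. By Lemma B.2(1), the expected mass of $\Pi(y^J)$ on histories with atypical words is at most $16K^2ke^{-N^2/2}$. This mass is thus at most $1/4$ with probability at least $0.99$. Hence, with probability at least $0.48$, this mass bound, the event $\mathcal E$ and the hypothesis of Lemma B.5 all hold.

In case (a) of that lemma, apply (14) to $Ox/\sqrt\zeta$ with $n=N/4$. In case (b), Lemma B.2(2) lets us apply (14) to $y^J$ with $n=c\alpha^{-3}$. Since $\ell\ge0$ always,
$$\mathbb E\Big[\frac1N\sum_i\ell(A(S);z_i)\Big]\ge c\min\Big\{1,\frac R{\alpha^3N}\Big\}.$$
For large $N$, the right side is at least twice the bound (13). The expectation includes the secrets, so some fixed choice of secrets gives the claimed gap. ∎

### B.5 Proof of Theorem 4.6

The upper bound is Remark 5.2. For the lower bound, a $\gamma$-uniformly stable algorithm is $2\gamma$-uniformly stable for the function $\ell$ in Theorem 4.5. By Lemma 2.3, every solver in that theorem has
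$$\gamma\ge c\min\{1,R/(\alpha^3N)\}.\tag{15}$$

Let $C$ be the exponent in Theorem 4.5, and set
$$\alpha_0=\varepsilon\log^{C+1}(1/\varepsilon),\qquad R_0=\min\{B,1/\alpha_0\},\qquad N_0=\lceil R_0\alpha_0^{-3}\rceil.$$
For small $\varepsilon$, we have $N_0\le\varepsilon^{-4}$, $2/N_0\le\varepsilon$ and $2\varepsilon\le\alpha_0/\log^C(2N_0)$. Moreover, $N_0$ equals $B_\varepsilon\varepsilon^{-3}$ up to a power of $\log(1/\varepsilon)$. It suffices to prove $\gamma^*\ge c\min\{1,N_0/N\}$.

If $N<\alpha_0^{-3}$, use (15) with $\alpha=N^{-1/3}$ and $R=1$. If $\alpha_0^{-3}\le N\le2N_0$, use it with $\alpha=\alpha_0$ and $R=R_0$.

If $N>2N_0$, put $j=\lfloor N/N_0\rfloor$ and $N'=\lfloor N/j\rfloor\in[N_0,2N_0]$. Take the loss of Theorem 4.5 for $(\alpha_0,N',R_0)$, and let $A$ be a $\gamma$-uniformly stable $\varepsilon$-solver on $N$ examples. Given $N'$ examples, repeat each $j$ times, fill the fewer than $j$ remaining places with $z_0$, and run $A$.

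The padding changes the empirical gradient by at most $2j/N\le\varepsilon$. We have therefore built a $2\varepsilon$-solver on $N'$ examples with stability at most $j\gamma$. By (15), $j\gamma\ge c$, so $\gamma\ge cN_0/N$. ∎

## C. Generalization Analysis of the Training Loss

*Proof of Theorem 4.10.* Let $p=\min\{N,\lfloor c_5\varepsilon^{-2}\rfloor\}$ for a small absolute constant $c_5$. On $\mathcal Z=[p]\times\{\pm1\}$, define
$$f(\theta;(j,s))=\frac{1-s\tanh\theta_j}2+\frac1{2p}\sum_{l=1}^p\log\cosh\theta_l.$$
This satisfies the assumptions with $B=1$. Draw $\mathcal D$ uniformly from the probability simplex on $\mathcal Z$. Let $n_{j,\pm}$ be the sample counts, and put
$$b_j=\frac pN(n_{j,+}-n_{j,-}),\qquad t_j=\tanh\theta_j,\qquad r_j=2p\,\partial_jF_S(\theta)=t_j-b_j(1-t_j^2).$$
The posterior mean of $\mathcal D(j,s)$ is $(n_{j,s}+1)/(N+2p)$. Therefore
$$\mathbb E[F(\theta)-F_S(\theta)\mid S]=\frac1{N+2p}\sum_jb_jt_j.\tag{16}$$

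Dropping the index, we have $bt=br+b^2(1-t^2)$. If $|t|\le1/2$, this gives $bt\ge3b^2/4-|br|$. Otherwise, either $bt\ge|b|/2$ or $-|br|\le bt\le-|b|/2$. In all cases,
$$bt\ge\tfrac12\min\{b^2,|b|\}-2|br|.$$

The count $n_j=n_{j,+}+n_{j,-}$ has mean $N/p$ and second moment at most $3(N/p)^2$. So $\mathbb Eb_j^2\le3$, and the Paley–Zygmund inequality gives $\Pr(n_j\ge N/(2p))\ge1/12$. Given $n_j$, the count $n_{j,+}$ is uniform on $\{0,\dots,n_j\}$. Hence $\Pr(|b_j|\ge1/4)\ge1/24$.

At $\theta=A(S)$, we have $\mathbb E_A\|r\|\le2p\varepsilon$ for every $S$. By Cauchy–Schwarz, for small $c_5$,
$$\mathbb E\sum_jb_jt_j\ge\frac p{768}-4p\varepsilon\sqrt{3p}\ge cp.$$
By (16), the average gap is at least $cp/N$. Some $\mathcal D$ has at least this gap. ∎

## D. Convergence Analysis of Adam-vr

*Proof of Theorem 5.1.* Fix $S$ and let $e_t=m_t-\nabla F_S(\theta_t)$. Then $\mathbb E\|e_0\|^2\le\varepsilon$. The difference $e_t-(1-\varepsilon^2)e_{t-1}$ is the conditionally centered version of
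$$\varepsilon^2g_t+(1-\varepsilon^2)\big(g_t-\nabla f(\theta_{t-1};z_{i_t})\big).$$
By Assumption 4.1,
$$\mathbb E\|e_t\|^2\le(1-\varepsilon^2)\mathbb E\|e_{t-1}\|^2+2\varepsilon^4+2\eta^2\omega^2\mathbb E\|m_{t-1}\|^2.$$
Put $X=\sum_{t<T}\mathbb E\|e_t\|^2$ and $Y=\sum_{t<T}\mathbb E\|m_t\|^2$. Summing, and using $1/\varepsilon\le\varepsilon^2T$, gives
$$X\le3\varepsilon^2T+Y/(8\omega^4).$$

Since $\omega^{-1}I\preceq H_t\preceq\omega I$, smoothness and Young's inequality give
$$F_S(\theta_{t+1})\le F_S(\theta_t)-\frac\eta{4\omega}\|m_t\|^2+\frac{\eta\omega}2\|e_t\|^2.$$
Summing and using Assumption 4.2 gives $Y\le4\omega/\eta+2\omega^2X$. Thus $X,Y=O(\varepsilon^2T)$, with constants depending only on $\omega$. It follows that
$$\mathbb E\|\nabla F_S(\hat\theta)\|^2\le\frac{2(X+Y)}T=O(\varepsilon^2),$$
$$\mathbb E\|\hat\theta\|\le\eta\omega\sqrt{TY}=O(1/\varepsilon),\qquad\mathbb EF_S(\hat\theta)\le1+\frac{\eta\omega X}2=O(1).$$

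For $C_\omega$ large enough, Markov's inequality shows that with probability at least $1/2$ we have
$$\|\nabla F_S(\hat\theta)\|\le C_\omega\varepsilon,\qquad\|\hat\theta\|\le C_\omega/\varepsilon,\qquad F_S(\hat\theta)\le C_\omega.$$
On this event, Assumption 4.3 gives $f(\hat\theta;z_{i_1})\le C_\omega+B$, so Step 4 outputs $\hat\theta$. ∎
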